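\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,tabularx,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm I}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sr}{\operatorname{sr}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\hT}{\widehat{\mathcal T}}
\newcommand{\hW}{\widehat W}
\newcommand{\hM}{\widehat M}
\newcommand{\Etr}{\mathcal E_{\mathrm{tr}}}
\newcommand{\Es}{\mathcal E_*}
\newcommand{\rcert}{r_{\mathrm{cert}}}
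\newcommand{\ract}{r_{\mathrm{act}}}

\title{Depth-Independent Truncation Bounds and Exact Certificate Radii\\
for Geometric and Spectral Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The certificate theorem of Geometric and Spectral Alignment, due to Liu et al., shows that a product of two layers has the same channel incidence as the product of their truncated SVDs when a tail-energy bound is below a certificate radius. This paper replaces both quantities by their optimal values and extends the certificate to any number of layers.

The main result is that SVD truncation errors do not add up over depth. If every discarded singular value is at most $\rho$ times the norm of its layer, then the end-to-end error in operator norm is at most $2\rho/(1+\sqrt{1-\rho^2})$ times the product of the layer norms. This constant is independent of depth, width and rank, and it is best possible. The same constant applies to nonlinear networks with Lipschitz activations, biases and skip connections.

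For two layers we find the exact worst-case Frobenius error for arbitrary spectra. For power-law spectra with exponent $\alpha>1/2$ truncated at rank $R$, the Frobenius rate improves from $R^{1/2-\alpha}$ to the optimal $R^{-\alpha}$, at every depth of at least two. We also compute the exact Frobenius radius of the certificate and the exact operator-norm radius of its active supports.
\end{abstract}

\tableofcontents

\section{Introduction}
In Geometric and Spectral Alignment (GSA), a spectral theory selects a dominant singular window in each layer \cite{gsa1}, and an angular theory reads channel structure from the transport between these windows \cite{gsa2}. This paper asks when the structure read from the windows is also that of the untruncated network.

The starting point is a pair of layers $W_0,W_1$ with truncated SVDs $\hW_0,\hW_1$. Liu et al.\ bound $\|W_1W_0-\hW_1\hW_0\|_F$ by
\begin{equation}\label{eq:Etr}
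\Etr:=\|W_1\|_2\|W_0-\hW_0\|_F+\|W_0\|_2\|W_1-\hW_1\|_F
\end{equation}
\cite[Theorem 4.12]{gsa2}. They attach a radius $\rcert$ to the truncated product and show that $\Etr<\rcert$ preserves its active supports, incidence graph, hubs and overlap inequalities \cite[Theorems 7.5 and 7.6]{gsa2}. The bound \eqref{eq:Etr} sums over all discarded modes, and its telescoping proof adds one term for each layer.

Such a sum over layers is usual in perturbation bounds for deep networks. Write $\Lambda=\prod_k\|W_k\|_2$, and let $\rho_k$ be the relative operator-norm perturbation of layer $k$. For ReLU networks of depth $L$ with all $\rho_k\le1/L$, Neyshabur, Bhojanapalli and Srebro bound the output error on unit inputs by $e\Lambda\sum_k\rho_k$ \cite[Lemma 2]{nbs}. The estimate of Araujo et al.\ for truncated SVDs also grows with depth, even when every layer has norm one \cite[Proposition 4]{araujo}. For general perturbations this growth is real: replacing $L$ scalar layers $1$ by $1-\rho$ changes the product by $1-(1-\rho)^L$. Data-dependent compression, which changes the approximation scheme, is studied in \cite{hu,zhangsaab}.

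For SVD truncation the sum can be replaced by a maximum. With $\rho=\max_k\rho_k$ and
\begin{equation}\label{eq:kappa}
\kappa(\rho):=\frac{2\rho}{1+\sqrt{1-\rho^2}},
\qquad \rho\le\kappa(\rho)\le\rho+\rho^3,
\end{equation}
we prove at every depth that
\[
\begin{gathered}
\|W_{L-1}\cdots W_0-\hW_{L-1}\cdots\hW_0\|_2\le\kappa(\rho)\Lambda,\\
\kappa(\rho)\Lambda<r_2\ \Longrightarrow\ \text{the full and truncated transports have the same certificate}.
\end{gathered}
\]
Here $r_2\ge\rcert$ is an explicit radius. The reason is that a signal creates truncation error only through its component in a discarded subspace, and passing through that subspace also costs it energy. We track both effects with one quadratic form on the pair of full and truncated signals. Table~\ref{tab:compare} lists the resulting improvements.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{p{0.25\textwidth}p{0.22\textwidth}X}
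\toprule
\textbf{Quantity}&\textbf{Earlier estimate}&\textbf{This paper}\\
\midrule
Error at depth $L$&order $\Lambda\sum_k\rho_k$ \cite{nbs}&$\kappa(\max_k\rho_k)\Lambda$, with optimal constant (Theorems~\ref{thm:transfer} and~\ref{thm:sharp}).\\
Two-layer Frobenius error&$\Etr$ \cite{gsa2}&Exact maximum for any two spectra (Theorem~\ref{thm:interface}).\\
Power-law Frobenius rate&$R^{1/2-\alpha}\Lambda$ \cite{gsa2}&$R^{-\alpha}\Lambda$, optimal at all depths $L\ge2$, for $\alpha>1/2$ (Corollary~\ref{cor:power}).\\
Certificate radius&sufficient radius $\rcert$ \cite{gsa2}&Exact radius, larger by an unbounded factor (Theorem~\ref{thm:radius}).\\
Full-transport certificate&two layers \cite{gsa2}&Any depth, with a converse (Theorem~\ref{thm:cert}).\\
\bottomrule
\end{tabularx}
\caption{The steps of the certificate argument and their sharpened forms.}
\label{tab:compare}
\end{table}

Several tools are classical. The quadratic form is a rescaled two-point Pick form, and $\kappa(\rho)$ is the Schwarz--Pick bound for $|f(\rho)-f(0)|$ over analytic self-maps of the unit disc. Quadratic certificates for activations appear in Lipschitz estimation \cite{fazlyab}. The lower bounds use Fej\'er--Riesz factorization \cite{dr}, matrix Nevanlinna--Pick interpolation \cite{dgk}, and the degree-one factorization of lossless filters \cite{vaidyanathan}. The two-layer formula starts from the reduction to permutations used by Hoffman and Wielandt \cite{hw}.

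\section{Truncated chains and notation}
Vectors carry the Euclidean norm $|\cdot|$. The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Singular values are listed in decreasing order and continued by zeros.

\begin{definition}[Layer and tail ratio]
A \emph{layer} is a nonzero real matrix $W$, possibly rectangular, with a chosen SVD and a retained rank $R\ge1$. Its truncation $\hW$ keeps the first $R$ terms of that SVD. Its \emph{tail ratio} is $\sigma_{R+1}(W)/\sigma_1(W)$, and its stable rank is $\sr(W):=\|W\|_F^2/\|W\|_2^2$.
\end{definition}

For any collection of layers, $\rho$ denotes the largest tail ratio. Truncation changes nothing when $\rho=0$, so we assume $0<\rho\le1$ and put $\gamma:=\sqrt{1-\rho^2}$. The inequalities in \eqref{eq:kappa} follow from $\kappa(\rho)/\rho-1=\rho^2/(1+\gamma)^2$.

\begin{definition}[Gated chain and interface]
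A \emph{gated chain} consists of layers $W_0,\dots,W_{L-1}$ with retained ranks $R_k$ and real matrices $G_0,\dots,G_L$ of compatible sizes with $\|G_k\|_2\le1$. Its full and truncated transports are
\[
\cT:=G_LW_{L-1}G_{L-1}\cdots G_1W_0G_0,
\qquad
\hT:=G_L\hW_{L-1}G_{L-1}\cdots G_1\hW_0G_0,
\]
and its \emph{gain} is $\Lambda:=\prod_k\|W_k\|_2$. An \emph{interface} is a chain of two $d\times d$ layers with $G_1=\Id$ and $G_0,G_2$ orthogonal.
\end{definition}

Both full transports of \cite{gsa2} are interfaces. The physical transport has $G_0=\Id$, and the source-mode transport has $G_0=V_0$, the right singular frame of $W_0$. Row and column permutations are absorbed into $G_2$ and $G_0$. Interior gates can represent activation derivatives frozen along a trajectory.

\begin{definition}[Network and amplitude bound]\label{def:network}
A \emph{network} is a finite sequence of vectors $x_v$, each with a number $B_v\ge0$, built from earlier terms by the following rules.
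\begin{enumerate}[label=(N\arabic*)]
\item An input or bias: $x_v=b$ and $B_v=|b|$.
\item A layer: $x_v=Wx_u$ and $B_v=\|W\|_2B_u$.
\item An $\ell$-Lipschitz map $\phi$ with $\phi(0)=0$: $x_v=\phi(x_u)$ and $B_v=\ell B_u$.
\item A sum: $x_v=x_u+x_w$ and $B_v=B_u+B_w$.
\end{enumerate}
The truncated network $(\widehat x_v)$ follows the same rules with $\hW$ in place of $W$ in (N2).
\end{definition}

The number $B_v$ is the usual a priori bound for $|x_v|$. For a bias-free feedforward network with input $x$ and $1$-Lipschitz activations, its value at the output is $\Lambda|x|$.

\section{Depth-independent transfer from full to truncated transport}

\begin{definition}[Pair norm]
For vectors $x,y$ of equal dimension, set
\[
\cN(x,y)^2:=|x|^2+|y|^2-2\gamma\langle x,y\rangle.
\]
\end{definition}

Since $0\le\gamma<1$, this defines a norm on pairs. Expanding the squares gives three other expressions for it:
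\begin{align}
\cN(x,y)^2&=\rho^2|x|^2+|y-\gamma x|^2\label{eq:N1}\\
&=\gamma|x-y|^2+(1-\gamma)(|x|^2+|y|^2)\label{eq:N2}\\
&=\tfrac{1+\gamma}2|x-y|^2+\tfrac{1-\gamma}2|x+y|^2.\label{eq:N3}
\end{align}

\begin{lemma}[One-step estimates]\label{lem:step}
If $W$ has tail ratio at most $\rho$, and $\phi$ is $\ell$-Lipschitz with $\phi(0)=0$, then for all $x,y$,
\[
\cN(Wx,\hW y)\le\|W\|_2\,\cN(x,y),
\qquad
\cN(\phi(x),\phi(y))\le\ell\,\cN(x,y).
\]
\end{lemma}

\begin{proof}
Let $\xi_i$ and $\zeta_i$ be the coordinates of $x$ and $y$ in a full right singular basis of $W$. The form $\cN^2$ is additive over orthonormal coordinates. Computing in the left singular basis therefore gives
\[
\cN(Wx,\hW y)^2=\sum_{i\le R}\sigma_i^2\,\cN(\xi_i,\zeta_i)^2+\sum_{i>R}\sigma_i^2\xi_i^2.
\]
For $i>R$, identity \eqref{eq:N1} yields $\sigma_i^2\xi_i^2\le\sigma_1^2\rho^2\xi_i^2\le\sigma_1^2\cN(\xi_i,\zeta_i)^2$. The right side is thus at most $\sigma_1^2\cN(x,y)^2$.

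For the second estimate, insert $|\phi(x)-\phi(y)|\le\ell|x-y|$, $|\phi(x)|\le\ell|x|$ and $|\phi(y)|\le\ell|y|$ into \eqref{eq:N2}.
\end{proof}

\begin{theorem}[Depth-independent transfer]\label{thm:transfer}
The following hold for all depths, widths and retained ranks.
\begin{enumerate}[label=(T\arabic*)]
\item \textbf{Networks.} At every node of a network,
\[
|x_v-\widehat x_v|\le\kappa(\rho)B_v.
\]
\item \textbf{Operator norm.} Every gated chain satisfies $\|\cT-\hT\|_2\le\kappa(\rho)\Lambda$ and
\begin{equation}\label{eq:pair}
\cN(\cT x,\hT y)\le\Lambda\,\cN(x,y)\qquad\text{for all }x,y.
\end{equation}
\item \textbf{Frobenius norm.} Every gated chain with $L\ge2$ satisfies
\begin{equation}\label{eq:frob}
\|\cT-\hT\|_F\le\Lambda\sqrt{\kappa(\rho)^2\sr(W_0)+\rho^2\sr(W_1)}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}[label=(T\arabic*)]
\item We show by induction that $\cN(x_v,\widehat x_v)\le\sqrt{2(1-\gamma)}\,B_v$. Rule (N1) gives equality. Lemma~\ref{lem:step} handles (N2) and (N3), and the triangle inequality for $\cN$ handles (N4). By \eqref{eq:N3},
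\[
|x_v-\widehat x_v|^2\le\frac{2}{1+\gamma}\,\cN(x_v,\widehat x_v)^2
\le\frac{4(1-\gamma)}{1+\gamma}B_v^2=\kappa(\rho)^2B_v^2.
\]
\item Each gate is $1$-Lipschitz and fixes the origin. The norm bound is therefore a case of (T1), and \eqref{eq:pair} follows by applying Lemma~\ref{lem:step} to each factor.
\item Write $\cT=AW_0G_0$ and $\hT=\widehat A\hW_0G_0$. The matrices $A,\widehat A$ are the transports of a chain with gain $\Lambda'=\Lambda/\|W_0\|_2$, and
\[
\cT-\hT=\bigl[(A-\widehat A)\hW_0+A(W_0-\hW_0)\bigr]G_0.
\]
The two terms in brackets have orthogonal row spaces, so their squared Frobenius norms add. By (T2) and monotonicity of $\kappa$, the first has Frobenius norm at most $\kappa(\rho)\Lambda'\|W_0\|_F=\kappa(\rho)\Lambda\sqrt{\sr(W_0)}$. The second has Frobenius norm at most $\rho\|W_0\|_2\|A\|_F$. Since $W_1$ is a factor of $A$, we have $\|A\|_F\le\Lambda'\sqrt{\sr(W_1)}$. This proves \eqref{eq:frob}.\qedhere
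\end{enumerate}
\end{proof}

\begin{remark}[Deep-learning interpretation]
Part (T1) covers feedforward, residual and recurrent networks. The full and truncated networks may have different activation patterns. A single relative threshold on singular values gives the same guarantee however many layers are truncated. As in \cite{gsa2,nbs}, the error is measured against a scale built from layer norms. That scale can be much larger than the actual output, so the theorem is not a bound on $|x_v-\widehat x_v|/|x_v|$.
\end{remark}

\section{Extremal chains and optimality of the transfer bound}

\subsection{Realization of bounded polynomials}
We use two published theorems.

\emph{Fej\'er--Riesz theorem} \cite[Theorem 2.1 and the end of Section 2]{dr}. An $n\times n$ Laurent polynomial $\sum_{|j|\le L}Q_jz^j$ that is positive semidefinite on $|z|=1$ equals $H(z)^*H(z)$ there, for an $n\times n$ polynomial $H$ of degree at most $L$. One can choose $H$ outer with $H(0)\succeq0$, and this choice is unique. If the $Q_j$ are real, conjugating the coefficients of $H$ preserves these properties, so $H$ has real coefficients.

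\emph{Matrix Nevanlinna--Pick theorem} \cite{dgk}. Let $z_s$ be finitely many distinct points of the unit disc, let $A_s$ be matrices of one size, and let $\lambda>0$. There is an analytic $F$ on the disc with $\|F(z)\|_2\le\lambda$ and $F(z_s)=A_s$ if and only if
\begin{equation}\label{eq:pick}
\left[\frac{\lambda^2\Id-A_s^*A_t}{1-\overline{z_s}z_t}\right]_{s,t}\succeq0.
\end{equation}
Rectangular data reduce to square data by padding with zeros.

The next lemma is a form of the standard factorization of lossless filters \cite{vaidyanathan}. We include the proof to keep track of real coefficients and ranks.

\begin{lemma}[Polynomial realization]\label{lem:realize}
Let $F$ be an $m\times n$ polynomial with real coefficients and degree at most $L$, with $\|F(z)\|_2\le1$ on $|z|=1$. Put $D=\max\{m,n\}+n$. There are rank-$n$ orthogonal projections $P_0,\dots,P_{L-1}$ on $\R^D$ and an isometry $V\in\R^{D\times n}$ such that
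\[
F(z)=[\,\Id_m\ \ 0\,]\,S_{L-1}(z)\cdots S_0(z)V,
\qquad S_k(z):=P_k+z(\Id-P_k).
\]
\end{lemma}

\begin{proof}
Factor $\Id-F^*F=H^*H$ on the circle with $H$ real. Stack $F$, $H$ and, if necessary, zero rows. This gives a real $D\times n$ polynomial $\Phi(z)=\sum_{j=0}^L\Phi_jz^j$ with $\Phi^*\Phi=\Id$ on the circle.

If $L\ge1$, the coefficient of $z^L$ in this identity reads $\Phi_0^\top\Phi_L=0$. The ranges of $\Phi_0$ and $\Phi_L$ are thus orthogonal, and each has dimension at most $n$. Since $D\ge2n$, there is a rank-$n$ orthogonal projection $P_{L-1}$ with $P_{L-1}\Phi_0=\Phi_0$ and $P_{L-1}\Phi_L=0$. Then
\[
S_{L-1}(z)^{-1}\Phi(z)=P_{L-1}\Phi(z)+z^{-1}(\Id-P_{L-1})\Phi(z)
\]
is a real polynomial of degree at most $L-1$. It is isometric on the circle, where $S_{L-1}$ is unitary. After $L$ such steps a constant isometry $V$ remains.
\end{proof}

\subsection{Worst-case error for prescribed spectra}

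\begin{theorem}[Optimality at fixed width and spectra]\label{thm:sharp}
Fix the singular values of $L$ layers of size $d\times d$ and ranks $1\le R_k<d$. Let $\omega$ be the supremum of $\|\cT-\hT\|_2/\Lambda$ over all singular frames, with identity gates.
\begin{enumerate}[label=(S\arabic*)]
\item For all such spectra, $\rho\le\omega\le\kappa(\rho)$.
\item If every layer has the same tail ratio $\rho\in(0,1)$, then
\begin{equation}\label{eq:poly}
\omega=\max\Bigl\{|p(\rho)-p(0)|:\ p\in\R[z],\ \deg p\le L,\ \max_{|z|=1}|p(z)|\le1\Bigr\}.
\end{equation}
With $a:=\kappa(\rho)/2<1$, one has $\omega\ge(1-3a^L)\kappa(\rho)$.
\end{enumerate}
Hence, for $0<\rho<1$, no constant smaller than $\kappa(\rho)$ is valid in (T1) or (T2), even for $2\times2$ layers truncated to rank one.
\end{theorem}

\begin{proof}
\begin{enumerate}[label=(S\arabic*)]
\item The upper bound is (T2). For the lower bound take all layers diagonal. In one layer with tail ratio $\rho$, put the first discarded singular value in position $(1,1)$. In every other layer put the largest singular value there. Then $\cT e_1=\rho\Lambda e_1$ and $\hT e_1=0$.

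\item Given a chain, set $W_k(z):=\hW_k+(z/\rho)(W_k-\hW_k)$. This multiplies the discarded singular values by $z/\rho$, so $\|W_k(z)\|_2\le\|W_k\|_2$ for $|z|\le1$. For real unit vectors $x,y$, the polynomial
\[
p(z)=\Lambda^{-1}y^\top W_{L-1}(z)\cdots W_0(z)x
\]
is admissible in \eqref{eq:poly}, and $p(\rho)-p(0)=\Lambda^{-1}y^\top(\cT-\hT)x$. Thus $\omega$ is at most the maximum.

Conversely, apply Lemma~\ref{lem:realize} to an admissible $p$, with $m=n=1$ and $D=2$. Let $W_k$ be the direct sum of $\sigma_1^{(k)}S_k(\rho)$ and a diagonal matrix containing the other $d-2$ prescribed singular values, where $\sigma_1^{(k)}$ is the largest one. Give the two singular directions of $S_k(\rho)$ the indices $1$ and $R_k+1$. The leading block of $\hW_k$ is then $\sigma_1^{(k)}S_k(0)$, so $\|\cT-\hT\|_2\ge\Lambda|p(\rho)-p(0)|$. This proves \eqref{eq:poly}.

For the last bound note that $\rho=2a/(1+a^2)$, and consider
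\[
f(z)=\frac{z-a}{1-az}=-a+(1-a^2)\sum_{j\ge1}a^{j-1}z^j.
\]
It has modulus one on the circle, and $f(0)=-a$, $f(\rho)=a$. Its Taylor polynomial $f_L$ of degree $L$ satisfies $|f_L|\le1+(1+a)a^L$ on the circle, and
\[
f_L(\rho)-f_L(0)=\kappa(\rho)\bigl(1-(a\rho)^L\bigr).
\]
Taking $p=f_L/(1+2a^L)$ gives $\omega\ge\kappa(\rho)(1-a^L)/(1+2a^L)\ge(1-3a^L)\kappa(\rho)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The attainable pairs of transports}
Up to boundary cases, inequality \eqref{eq:pair} is the only relation between $\cT$ and $\hT$ that follows from the gain and the tail ratio.

\begin{theorem}[Completeness of the pair inequality]\label{thm:complete}
Let $0<\rho<1$ and $0<\lambda<\Lambda$. Suppose that $A,\widehat A\in\R^{m\times n}$ satisfy $\cN(Ax,\widehat Ay)\le\lambda\,\cN(x,y)$ for all $x,y$. Then some gated chain with gain $\Lambda$ and tail ratio $\rho$ has $\cT=A$ and $\hT=\widehat A$.
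\end{theorem}

\begin{proof}
Rescaling one layer reduces the claim to $\Lambda=1$. Put $(z_1,A_1)=(\rho,A)$ and $(z_2,A_2)=(0,\widehat A)$. For real vectors $\xi_1,\xi_2$,
\[
\cN(\xi_1/\gamma,-\xi_2)^2=\sum_{s,t=1}^2\frac{\langle\xi_s,\xi_t\rangle}{1-z_sz_t}.
\]
The hypothesis is therefore \eqref{eq:pick}. Let $F$ be the resulting interpolant. Averaging $F(z)$ with $\overline{F(\overline z)}$ makes its Taylor coefficients real.

The Fej\'er means $F_L$ of this Taylor series are polynomials of degree at most $L$ bounded by $\lambda$ on the closed disc. They satisfy $F_L(0)=\widehat A$ and $F_L(\rho)\to A$. For large $L$, the polynomial
\[
F_L(z)+(z/\rho)\bigl(A-F_L(\rho)\bigr)
\]
is thus bounded by one, and it takes the values $\widehat A$ at $0$ and $A$ at $\rho$. Apply Lemma~\ref{lem:realize} to it. Choose $W_k=S_k(\rho)$ and $R_k=n$, so that $\hW_k=S_k(0)$. The gates $G_0=V$, $G_L=[\,\Id_m\ \ 0\,]$ and $G_k=\Id$ for $0<k<L$ complete the chain.
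\end{proof}

\section{Exact interface error and power-law windows}

\begin{definition}[Optimal interface error]
For an interface write $s=R_0$ and $t=R_1$, with $s,t\le d$, and put $a_i=\sigma_i(W_1)^2$ and $b_j=\sigma_j(W_0)^2$. Define $\Es\ge0$ by
\begin{equation}\label{eq:Estar}
\Es^2:=\max_{\max\{s,t\}\le n\le\min\{d,s+t\}}
\left(\sum_{i=1}^{n-s}a_ib_{s+i}+\sum_{j=1}^{n-t}a_{t+j}b_j+\sum_{i=n+1}^da_ib_i\right).
\end{equation}
\end{definition}

\begin{theorem}[Exact two-layer transfer]\label{thm:interface}
Among all interfaces with given singular values and ranks, the maximum of $\|\cT-\hT\|_F$ is $\Es$. Moreover,
\[
\Es^2\le\|W_1\|_2^2\|W_0-\hW_0\|_F^2+\|W_0\|_2^2\|W_1-\hW_1\|_F^2\le\Etr^2.
\]
\end{theorem}

\begin{proof}
Write $W_k=U_k\Sigma_kV_k^\top$ and $Q=V_1^\top U_0$. Orthogonal invariance gives
\[
\|\cT-\hT\|_F^2=\sum_{i>t\text{ or }j>s}a_ib_jQ_{ij}^2.
\]
The matrix $(Q_{ij}^2)$ is doubly stochastic, and $Q$ can be any permutation matrix. By Birkhoff's theorem, it suffices to maximize over perfect matchings of rows to columns. Call rows $i\le t$ and columns $j\le s$ retained, and the others discarded. A matched pair contributes $a_ib_j$ unless both members are retained.

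Fix a matching. Let $p$ be the number of retained rows matched to discarded columns, and put $n=s+p$. The inequalities $0\le p\le\min\{t,d-s\}$ and $t-p\le s$ place $n$ in the range of \eqref{eq:Estar}.

First rematch the discarded columns to their current set of rows in increasing order. All these pairs contribute, so the rearrangement inequality shows that the total does not decrease. The $p$ retained rows now receive columns $s+1,\dots,n$ and contribute at most the first sum in \eqref{eq:Estar}.

The discarded rows are now matched to columns $n+1,\dots,d$ and to $s-(t-p)=n-t$ retained columns. Rematch them in increasing order as well. Again the total does not decrease, and these rows contribute at most the other two sums. This proves the upper bound.

For any admissible $n$, match $i\mapsto s+i$ for $i\le n-s$, $t+j\mapsto j$ for $j\le n-t$, and $i\mapsto i$ for $i>n$. The remaining $s+t-n$ rows and columns are all retained and can be matched arbitrarily. This attains the expression in \eqref{eq:Estar}.

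Finally, the first and third sums together are at most $a_1\sum_{j>s}b_j$, and the second is at most $b_1\sum_{i>t}a_i$. This gives the comparison with \eqref{eq:Etr}.
\end{proof}

\begin{corollary}[Optimal rate for power-law spectra]\label{cor:power}
Let all layers be $d\times d$ with $\sigma_i(W_k)=C_ki^{-\alpha}$, $\alpha>0$, and common retained rank $R<d$. With suprema taken over singular frames and with identity gates,
\[
(R+1)^{-\alpha}\le\sup\frac{\|\cT-\hT\|_2}{\Lambda}\le(R+1)^{-\alpha}+(R+1)^{-3\alpha}.
\]
If $\alpha>1/2$ and $L\ge2$, then, with $\zeta$ the Riemann zeta function,
\[
(R+1)^{-\alpha}\le\sup\frac{\|\cT-\hT\|_F}{\Lambda}\le\sqrt{5\zeta(2\alpha)}\,(R+1)^{-\alpha}.
\]
In comparison, for any $\alpha>0$, $L=2$ and $R\le d/2$,
\begin{equation}\label{eq:oldrate}
\Etr\ge2^{1-\alpha}R^{1/2-\alpha}\Lambda.
\end{equation}
\end{corollary}

\begin{proof}
Here $\rho=(R+1)^{-\alpha}$. Both lower bounds follow from (S1). The upper bounds follow from (T2), (T3) and \eqref{eq:kappa}, using $\kappa(\rho)\le2\rho$ and $\sr(W_k)\le\zeta(2\alpha)$ for the second. For \eqref{eq:oldrate}, keep only the terms $R<i\le2R$ in $\Etr=2\Lambda(\sum_{i=R+1}^di^{-2\alpha})^{1/2}$.
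\end{proof}

\section{Exact radii of the static channel certificate}

We first recall the certificate of \cite[Theorems 7.3 and 7.5]{gsa2}.

\begin{definition}[Static certificate]\label{def:cert}
Fix a real matrix $\hM$, disjoint nonempty row groups $\cR_1,\dots,\cR_K$, and support sizes $s_i\ge1$. The active set $\cC_i$ consists of the $s_i$ columns $c$ with the largest values of $|\hM[\cR_i,c]|$. Let $t_{ij}$ be the rank of $\hM[\cR_i,\cC_i\setminus\cC_j]$. A pair $i<j$ is \emph{nondegenerate} if $t_{ij},t_{ji}\ge1$. For such a pair and any $M$ of the same size as $\hM$, put
\begin{align*}
m_{ij}(M)&:=\min\bigl\{\sigma_{t_{ij}}(M[\cR_i,\cC_i\setminus\cC_j]),\ \sigma_{t_{ji}}(M[\cR_j,\cC_j\setminus\cC_i])\bigr\},\\
o_{ij}(M)&:=\|M[\cR_i\cup\cR_j,\cC_i\cap\cC_j]\|_2.
\end{align*}
The first two blocks are the cores of the pair and the third is its overlap. An empty block has norm zero. We say that $M$ \emph{carries the certificate} of $\hM$ if
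\begin{enumerate}[label=(\alph*)]
\item $|M[\cR_i,c]|>|M[\cR_i,c']|$ for all $i$, all $c\in\cC_i$ and all $c'\notin\cC_i$;
\item $3o_{ij}(M)<m_{ij}(M)$ for every nondegenerate pair.
\end{enumerate}
The matrix $\hM$ is \emph{separated} if it carries its own certificate.
\end{definition}

Condition (a) says that $M$ selects the same active sets without ties. These sets determine the incidence graph, the support sets, the hub columns and the core/overlap/noise masks of \cite{gsa2}. Condition (b) is its one-third overlap threshold.

\begin{definition}[Certificate radii]\label{def:radii}
Let $\hM$ be separated. For each comparison $(i,c,c')$ in (a), put $u=\hM[\cR_i,c]$, $v=\hM[\cR_i,c']$, and
\[
\delta_F:=\frac{|u|-|v|}{\sqrt2},
\qquad
\delta_2:=\begin{cases}
\dfrac{|u|^2-|v|^2}{2\|[\,u\ \ v\,]\|_*},&|\cR_i|\ge2,\\[2ex]
\delta_F,&|\cR_i|=1.
\end{cases}
\]
For each nondegenerate pair, put $g=m_{ij}(\hM)-3o_{ij}(\hM)$ and
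\[
(\pi_F,\pi_2):=\begin{cases}
(g/\sqrt{10},\ g/4),&\cC_i\cap\cC_j\ne\varnothing,\\
(g,\ g),&\cC_i\cap\cC_j=\varnothing.
\end{cases}
\]
Taking minima over all comparisons and pairs, with $\min\varnothing=\infty$, define
\[
r_F:=\min\{\min\delta_F,\min\pi_F\},\qquad
\ract:=\min\delta_2,\qquad
r_2:=\min\{\ract,\min\pi_2\}.
\]
\end{definition}

In this notation, the radius $\rcert$ of \cite[Definition 7.4]{gsa2} is the least of the numbers $g/4$ and
\[
\sqrt{\|\hM\|_F^2+\tfrac12(|u|^2-|v|^2)}-\|\hM\|_F.
\]

\begin{lemma}[Column-energy gap on an operator-norm ball]\label{lem:gap}
Let $J=\diag(1,-1)$. For a matrix $Y$ with two columns write $\Delta(Y):=\tr(JY^\top Y)$, the difference of its squared column norms. Let $X\in\R^{h\times2}$ with $h\ge2$ and $\Delta(X)>0$. Then, for $0<\eta\le\Delta(X)/\|X\|_*$,
\[
\min_{\|E\|_2\le\eta}\Delta(X+E)=\Delta(X)-2\eta\|X\|_*.
\]
\end{lemma}

\begin{proof}
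Take a polar decomposition $X=UH$ with $U^\top U=\Id_2$ and
$H=\left(\begin{smallmatrix}h_1&h_3\\h_3&h_2\end{smallmatrix}\right)\succeq0$.
Then $\|X\|_*=h_1+h_2$ and $\Delta(X)=h_1^2-h_2^2$, so $\eta\le h_1-h_2$. The matrix $H-\eta J$ has positive trace and determinant $\det H+\eta(h_1-h_2-\eta)\ge0$. Hence it is positive semidefinite. With $H':=JHJ$, both $H'$ and $H'-\eta J$ are positive semidefinite with trace $\|X\|_*$.

Let $\|E\|_2\le\eta$ and $Z=E+\eta UJ$. Expanding $\tr(H'Z^\top Z)\ge0$ and using $H'JU^\top=JX^\top$ gives
\[
2\tr(JX^\top E)\ge-\eta\|X\|_*-\eta^{-1}\tr(H'E^\top E).
\]
Therefore
\begin{align*}
\Delta(X+E)&=\Delta(X)+2\tr(JX^\top E)+\tr(JE^\top E)\\
&\ge\Delta(X)-\eta\|X\|_*-\eta^{-1}\tr\bigl((H'-\eta J)E^\top E\bigr)\\
&\ge\Delta(X)-2\eta\|X\|_*,
\end{align*}
where the last step uses $E^\top E\preceq\eta^2\Id$. Both inequalities are equalities for $E=-\eta UJ$.
\end{proof}

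\begin{theorem}[Exact certificate radii]\label{thm:radius}
Let $\hM$ be separated.
\begin{enumerate}[label=(R\arabic*)]
\item The Frobenius distance from $\hM$ to the matrices that do not carry its certificate is exactly $r_F$.
\item The operator-norm distance from $\hM$ to the matrices that violate (a) is exactly $\ract$. Every $M$ with $\|M-\hM\|_2<r_2$ carries the certificate.
\item One has $\max\{\rcert,\ r_F/\sqrt2\}\le r_2\le r_F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $M=\hM+E$. The certificate fails when one of finitely many inequalities fails, so we treat them one at a time.
\begin{enumerate}[label=(R\arabic*)]
\item Let $e,f$ be the perturbations of the segments $u,v$ in a comparison. They occupy disjoint entries of $E$, so
\[
|u+e|-|v+f|\ge|u|-|v|-\sqrt2\|E\|_F.
\]
The comparison survives if $\|E\|_F<\delta_F$. Shortening $u$ and lengthening $v$ by $(|u|-|v|)/2$ each, in any direction if $v=0$, produces a tie at cost $\delta_F$.

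For a pair, let $E_C$ be the perturbation of either core and $E_O$ that of the overlap. By Weyl's inequality, the relevant singular value of that core minus $3o_{ij}(M)$ is at least
\begin{equation}\label{eq:pairloss}
g-\|E_C\|_2-3\|E_O\|_2.
\end{equation}
The two blocks are disjoint, so Cauchy--Schwarz gives $\|E_C\|_2+3\|E_O\|_2\le\sqrt{10}\|E\|_F$. If the overlap is empty, the bound is $\|E\|_F$. Thus (b) survives for this pair if $\|E\|_F<\pi_F$.

To attain $\pi_F$, take the core whose smallest positive singular value is $m_{ij}(\hM)$. If the overlap is empty, set that singular value to zero at cost $g$. Otherwise lower it by $g/10$ and raise the top singular value of the overlap by $3g/10$. Then $m_{ij}(M)\le3o_{ij}(M)$ and $\|E\|_F=g/\sqrt{10}$.

\item A comparison depends only on the block $E[\cR_i,\{c,c'\}]$. This block has operator norm at most $\|E\|_2$, with equality when $E$ vanishes elsewhere. If $|\cR_i|\ge2$, Lemma~\ref{lem:gap} shows that the least norm breaking the comparison is $\delta_2$. If $|\cR_i|=1$, the operator and Frobenius norms of the block agree and the calculation in (R1) applies. This gives $\ract$. Finally, \eqref{eq:pairloss} is positive when $\|E\|_2<\pi_2$.

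\item Since $\|E\|_2\le\|E\|_F$, parts (R1) and (R2) give $r_2\le r_F$. From $\|[\,u\ \ v\,]\|_*\le|u|+|v|\le\sqrt2\|\hM\|_F$ we obtain
\[
\delta_2\ge\frac{|u|-|v|}2=\frac{\delta_F}{\sqrt2}
\ge\frac{|u|^2-|v|^2}{2\sqrt2\|\hM\|_F}.
\]
The corresponding term of $\rcert$ is at most $(|u|^2-|v|^2)/(4\|\hM\|_F)$, by concavity of the square root. For pairs, $\pi_2\ge g/4$ and $\pi_2\ge\pi_F/\sqrt2$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Dependence on width]
Take $\hM=\Id_d$ with $d\ge2$, singleton row groups and $s_i=1$. Then $r_2=r_F=1/\sqrt2$, whereas $\rcert\le1/(4\sqrt d)$.
\end{remark}

\section{From spectral tails to channel incidence at arbitrary depth}

For $\hM=\hT$, let $M_{\mathrm{core}}+M_{\mathrm{overlap}}$ be the restriction of $\hM$ to $\bigcup_i\cR_i\times\cC_i$, and let $M_{\mathrm{noise}}$ be the remainder, as in \cite{gsa2}.

\begin{theorem}[Full-transport certification and its converse]\label{thm:cert}
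Consider a gated chain whose truncated transport $\hM=\hT$ is separated.
\begin{enumerate}[label=(C\arabic*)]
\item \textbf{Arbitrary depth.} If $\kappa(\rho)\Lambda<\ract$, then $\cT$ and $\hM$ have the same active sets, incidence graph, hubs and core/overlap/noise masks. If $\kappa(\rho)\Lambda<r_2$, then $\cT$ carries the whole certificate of $\hM$.
\item \textbf{Interfaces.} For an interface, $\cT$ also carries the certificate whenever $\Es<r_F$. The hypothesis $\Etr<\rcert$ of \cite[Theorem 7.6]{gsa2} implies this condition.
\item \textbf{Structured approximation.} For $L\ge2$,
\[
\|\cT-(M_{\mathrm{core}}+M_{\mathrm{overlap}})\|_F
\le\|M_{\mathrm{noise}}\|_F+\Lambda\sqrt{\kappa(\rho)^2\sr(W_0)+\rho^2\sr(W_1)}.
\]
For an interface, the last term can be replaced by $\Es$.
\item \textbf{Converse.} If $\rho<1$ and $\ract<\rho(\Lambda-\|\hM\|_2)$, then there is a gated chain with the same gain, tail ratio and truncated transport whose full transport has a different active set.
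\end{enumerate}
\end{theorem}

\begin{proof}
Part (C1) combines (T2) with (R2). Part (C2) combines Theorem~\ref{thm:interface} with (R1), and the implication follows from $\Es\le\Etr$ and $\rcert\le r_F$. Part (C3) follows from the triangle inequality together with (T3) or Theorem~\ref{thm:interface}.

For (C4), take a comparison attaining $\ract$ and choose $\eta$ slightly larger than $\ract$, with $\eta<\rho(\Lambda-\|\hM\|_2)$. There is a matrix $E$ with $\|E\|_2\le\eta$ that strictly reverses this comparison. For a group with at least two rows, use Lemma~\ref{lem:gap}. For a single row, shorten $u$ and lengthen $v$ by $\eta/\sqrt2$ each.

By \eqref{eq:N1}, $|x|\le\cN(x,y)/\rho$. The triangle inequality and Lemma~\ref{lem:step}, applied to the linear map $\phi=\hM$, now give
\[
\cN\bigl((\hM+E)x,\hM y\bigr)\le\cN(\hM x,\hM y)+|Ex|
\le\bigl(\|\hM\|_2+\eta/\rho\bigr)\cN(x,y).
\]
The last constant is smaller than $\Lambda$. Theorem~\ref{thm:complete} supplies a chain with full transport $\hM+E$ and truncated transport $\hM$.
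\end{proof}

\begin{remark}[Optimality of the support test]
By (C1) and \eqref{eq:kappa}, the active sets are forced when $\ract>(1+\rho^2)\rho\Lambda$. By (C4), no test that uses only $\hM$, $\rho$ and $\Lambda$ can certify them when $\ract<(1-\|\hM\|_2/\Lambda)\rho\Lambda$. The ratio of the two thresholds tends to one as $\rho$ and $\|\hM\|_2/\Lambda$ tend to zero.
\end{remark}

\begin{remark}[Slowly decaying spectra]
Consider power-law layers with $\alpha\le1/2$ and $R\le d/2$, and suppose some group has an inactive column. For an interface, \eqref{eq:oldrate} gives $\Etr\ge\sqrt2\Lambda$, while $\rcert\le r_F\le\Lambda/\sqrt2$. The test $\Etr<\rcert$ therefore fails for every choice of singular vectors. Test (C1) succeeds as soon as $2(R+1)^{-\alpha}<r_2/\Lambda$. For example, with $W_k=\diag(i^{-\alpha})$, identity gates, one group $\cR_1=\{1\}$ and $s_1=1$, one has $r_2/\Lambda=1/\sqrt2$. A rank depending only on $\alpha$ then suffices at all widths and depths.
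\end{remark}

\section{Conclusion}
Measured against the product of layer norms, the error of layerwise SVD truncation is controlled by the largest tail ratio, with optimal depth-independent constant $\kappa(\rho)$. Together with the exact radii, this extends the GSA certificate from one interface to a whole chain. For one interface, the truncation bound and the Frobenius radius are now each exact.

Three limits remain. The optimality statements concern the class of all chains or networks defined here, and a specific activation such as ReLU may admit a constant between $\rho$ and $\kappa(\rho)$. The incidence certificate compares transports with the same gates and row groups, so for Jacobians it applies along a frozen trajectory. The finer row labels of the Invariant Channel Mapping still need the additional margins of \cite{gsa2}.

\end{document}
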